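# A Sharp Work Guarantee for Predictive Quantum Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizing a predictive generator is known never to increase its dissipation. We find the best general strengthening of this statement in terms of the classical dissipation $\Sigma_\mu$ and the entropy rate $h_\mu$. The setting is that of finite unifilar generators with pure memory states, run quasistatically in many parallel copies. Every process with a finite $\epsilon$-machine and $h_\mu>0$ has such generators that dissipate at most $h_\mu\Sigma_\mu/(h_\mu+\Sigma_\mu)$, up to an arbitrarily small excess. Half of the work allowed by the Second Law can therefore always be approached, even when classical predictive generators extract none. A lower bound, valid at every memory size, shows that no continuous function of $h_\mu$ and $\Sigma_\mu$ improves this guarantee. The fraction one half is already optimal for the Golden Mean Process in its nearly periodic limit, where quantum implementations of the $\epsilon$-machine extract a vanishing fraction. The saving does not require memory compression.

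---

This Letter determines how much work a predictive quantum simulator can be guaranteed to extract, in the quasistatic many-copy limit, given only a process' entropy rate and classical work cost. We construct a simulator for every finite-state predictive source, and we prove a matching worst-case bound against finite, pure-state predictive simulators of any size.

The classical question is settled. Writing a process onto a blank tape releases at most its entropy rate $h_\mu$ as work, in units of $k_{\rm B}T\ln2$ per symbol. A generator that cannot revisit the tape usually falls short of this [1]. The shortfall can be removed by storing information about future outputs [1, 2], but a predictive generator stores none. Among predictive generators the smallest one, the $\epsilon$-machine, dissipates least [3]. When its state is the last symbol emitted, it extracts no work at all.

Quantum generators encode states in nonorthogonal vectors and so compress memory [4, 5]. Loomis and Crutchfield derived their work rate, proved that it is never worse than the classical one, and studied the work gained per bit of compression [6]. They later showed that compression rules out zero dissipation [7]. Elliott extended both findings to nonunifilar generators [8]. Thompson et al. extended the advantage to input-driven agents, and they report an agent whose thermodynamic performance improves with a larger memory [9]. Quantum memory also helps in extracting work from quantum sources [10]. To our knowledge, no earlier result guarantees that a predictive generator can extract a fixed positive fraction of $h_\mu$.

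We show that implementations of the $\epsilon$-machine cannot give such a guarantee, and that nonminimal predictive generators can. These keep the information that the $\epsilon$-machine would erase and later write it into phases, where measuring the output removes it at no work cost. Three examples then establish the limits of this mechanism.

**Generators and work.** A *predictive generator* is a finite, irreducible hidden Markov model in which state $g$ emits symbol $x$ with probability $\Pr(x|g)$ and then moves to a determined state $f(x,g)$. It need not be minimal. Merging states that predict the same future gives the $\epsilon$-machine. Let $S$, $X$, and $S'$ be the $\epsilon$-machine's stationary state, emitted symbol, and next state. Its memory is $C_\mu=\mathrm H[S]$, and $h_\mu=\mathrm H[X|S]$.

Following Ref. [6], an *implementation* assigns a pure state $\psi_g=|\psi_g\rangle\langle\psi_g|$ to each $g$ and supplies a channel with

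$$\mathcal T(\psi_g)=\sum_x\Pr(x|g)\,\psi_{f(x,g)}\otimes|x\rangle\langle x| . \tag{1}$$

A *predictive quantum generator* of a process is any implementation of any predictive generator that produces the process exactly. The implementation is *unitary* if $\mathcal T$ consists of an isometry

$$U|\psi_g\rangle=\sum_x e^{i\phi_{xg}}\sqrt{\Pr(x|g)}\,|\psi_{f(x,g)}\rangle|x\rangle \tag{2}$$

followed by measurement of the symbol. One exists for every choice of phases $\phi_{xg}$ [5].

Let $Q$ and $Q'$ be the stationary memory before and after a step, and let $C_q=\mathrm H[Q]$. We use the following result of Ref. [6]. With quasistatic operation and infinitely many parallel copies, the work extracted per symbol and per copy reaches the Landauer value

$$w:=-\frac{W_q}{k_{\rm B}T\ln2}=\mathrm H[XQ']-\mathrm H[Q]=\mathrm H[X|Q'] . \tag{3}$$

All our results concern this rate. The *dissipation* is $h_\mu-w$. For the classical $\epsilon$-machine the work and dissipation are

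$$w_\mu=\mathrm H[X|S'],\qquad \Sigma_\mu=h_\mu-w_\mu=\mathrm H[S|XS'] ,$$

so $0\le\Sigma_\mu\le h_\mu$. The main inequality of Ref. [6] reads $w_\mu\le w\le h_\mu$ for quantum implementations of the $\epsilon$-machine.

**Recycling Generators.** Our construction alternates between two stages.

During the *collection stage*, which lasts $L$ steps, nothing is erased. Whenever the new state and the emitted symbol fail to identify the old state, the missing information is pushed onto a record. In the entropy balance of Eq. (3), each step then yields the full $h_\mu$, while the record grows by about $\Sigma_\mu$ bits.

During the *release stage*, which lasts $L'$ steps, the memory is a superposition over the words still to be emitted, and the record is held in their relative phases. These phases can hold about $L'h_\mu$ bits, and they do not affect the output statistics. Each step is an isometry followed by a measurement, so it cannot lower the entropy and its work yield is nonnegative. At the end of the stage the record is gone.

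Matching the record to its container gives $L'h_\mu\approx L\Sigma_\mu$. The cycle then yields about $Lh_\mu$ over $L+L'$ symbols. The Supplementary Materials (SM) prove the resulting bound, along with all later results.

**Result 1.** *Let a process have a finite $\epsilon$-machine and $h_\mu>0$. For all large $L$ it has a predictive generator with $2^{O(L)}$ states and a unitary implementation for which*

$$w\ \ge\ \frac{h_\mu^2}{h_\mu+\Sigma_\mu}-O\!\left(L^{-1/2}\right). \tag{4}$$

*The implied constants depend only on the process.*

Write $w^*$ for the supremum of $w$ over the process' predictive quantum generators and $\Sigma^*=h_\mu-w^*$ for the corresponding dissipation. Then

$$\Sigma^*\le\frac{h_\mu\Sigma_\mu}{h_\mu+\Sigma_\mu}
\qquad\text{and}\qquad w^*\ge\frac{h_\mu}{2} . \tag{5}$$

The advantage over the best classical predictive generator is thus $w^*-w_\mu\ge\Sigma_\mu^2/(h_\mu+\Sigma_\mu)$.

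**Line Generators.** The two-stage schedule leaves room for possible improvements, such as overlapping the stages or reusing the record. The next family shows that none can improve Eq. (5) in general.

Choose powers of two $2\le r\le d$ and an integer $\ell\ge1$. Let $\mathbb F$ be the field with $d$ elements. Let $\mathbb U\subseteq\mathbb F$ be an $\mathbb F_2$-subspace with $r$ elements, and let $\theta:\mathbb F\to\mathbb U$ be an $\mathbb F_2$-linear projection onto $\mathbb U$. The *$(d,r,\ell)$-Line Generator* has states $(a,b,i)\in\mathbb U\times\mathbb F\times\mathbb Z_\ell$ and two rules:

1. State $(a,b,0)$ draws $t\in\mathbb F$ uniformly, emits the point $(t,at+b)$, and moves to $(\theta(t),at+b,1\bmod\ell)$.
2. State $(a,b,i)$ with $i\ne0$ emits its own name and moves to $(a,b,i+1\bmod\ell)$.

This is an $\epsilon$-machine with $h_\mu=(\log d)/\ell$ and $\Sigma_\mu=(\log r)/\ell$, where logarithms are base 2.

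**Result 2.** *Every predictive quantum generator of the $(d,r,\ell)$-Line process satisfies*

$$w\ \le\ \frac{h_\mu^2}{h_\mu+\Sigma_\mu}+\frac{2\log(5+\log d)+8}{\ell} . \tag{6}$$

*The same bound holds per copy when one predictive quantum generator writes several copies of the process side by side.*

Fix any $h>0$ and $0\le\Sigma\le h$. Take $\log d=\lceil\ell h\rceil$ and $\log r=\max\{1,\lceil\ell\Sigma\rceil\}$, and let $\ell\to\infty$. Results 1 and 2 give

$$(h_\mu,\ \Sigma_\mu,\ \Sigma^*)\longrightarrow\left(h,\ \Sigma,\ \frac{h\Sigma}{h+\Sigma}\right).$$

Any continuous function of $(h_\mu,\Sigma_\mu)$ that bounds $\Sigma^*$ for all these processes is therefore at least the one in Eq. (5), at every point.

**Golden Mean Generator.** The fraction one half is sharp even for two states and two symbols. In the Golden Mean Process, a 0 is always followed by a 1, and a 1 is followed by another 1 with probability $p$. This is the $R=k=1$ member of the family studied in Ref. [6]. It has $w_\mu=0$.

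**Result 3.** *For the Golden Mean Process with $0<p<1$,*

$$\frac12\ \le\ \frac{w^*}{h_\mu}\ \le\ \frac12+\frac{4}{\log(1/p)} , \tag{7}$$

*whereas every implementation of its $\epsilon$-machine has $w/h_\mu\le2/\log(1/p)$.*

As $p\to0$, recycling is asymptotically optimal. It also outperforms every choice of phases on the $\epsilon$-machine by an unbounded factor.

**Work without compression.** For implementations of the $\epsilon$-machine, compression limits the work advantage:

$$w\le\mathrm H[X|S']+\mathrm H[S'|Q']=w_\mu+C_\mu-C_q . \tag{8}$$

In the language of Ref. [6], the efficiency of compression is at most 1. Nonminimal generators escape this limit.

**Result 4.** *The $(d,d,1)$-Line process has $w_\mu=0$, $h_\mu=\log d$, and $C_\mu=2\log d$. All of its predictive quantum generators have $C_q\ge C_\mu-1$, so all implementations of its $\epsilon$-machine have $w\le1$. Yet a nonminimal predictive generator has a unitary implementation with $C_q=C_\mu+1$ and $w=\tfrac12\log d$.*

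Here each stage lasts a single step, and the one extra bit of memory marks the current stage. The work advantage grows without bound, although at most one bit of compression is possible.

**Closing Remarks.** Equation (5) is the optimal continuous strengthening of the inequality $w^*\ge w_\mu$ in terms of $h_\mu$ and $\Sigma_\mu$. Results 3 and 4 show that reaching it can require states that are predictively redundant. The classical rule that the simplest predictive generator dissipates least [3] thus fails for quantum implementations, and the loss in extracted work can be an unbounded factor.

The results have three limits. First, the converse bounds need predictivity, since generators that hold their future outputs can avoid dissipation [1, 2]. Second, as in Ref. [6], we assume free blank tape and use the quasistatic many-copy rate. Third, we do not determine $w^*$ for each process, and compression sometimes does better than our guarantee. At $p=1/2$, for example, the zero-phase Golden Mean implementation extracts about $0.368$ bits, while $h_\mu/2=1/3$. The best combination of compression and recycling for a given process remains open.

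### References

1. A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. X **8**, 031036 (2018).
2. A. J. P. Garner, *The fundamental thermodynamic bounds on finite models*, arXiv:1912.03217.
3. A. J. P. Garner, J. Thompson, V. Vedral, and M. Gu, Phys. Rev. E **95**, 042140 (2017).
4. M. Gu, K. Wiesner, E. Rieper, and V. Vedral, Nat. Commun. **3**, 762 (2012).
5. Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco, and M. Gu, Phys. Rev. A **99**, 062110 (2019).
6. S. P. Loomis and J. P. Crutchfield, *Thermal efficiency of quantum memory compression*, arXiv:1911.00998.
7. S. P. Loomis and J. P. Crutchfield, Phys. Rev. Research **2**, 023039 (2020).
8. T. J. Elliott, *Memory compression and thermal efficiency of quantum implementations of non-deterministic hidden Markov models*, arXiv:2105.06285.
9. J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott, and M. Gu, *Energetic advantages for quantum agents in online execution of complex strategies*, arXiv:2503.19896.
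10. F. Gerhold and L. J. Fiderer, *The thermodynamic value of prediction with quantum memory*, arXiv:2612.29371.
11. M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information* (Cambridge University Press, 2010).
12. C. H. Bennett, IBM J. Res. Dev. **17**, 525 (1973).
13. J. Duda, *Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding*, arXiv:1311.2540.
14. K. Korzekwa, Z. Puchała, M. Tomamichel, and K. Życzkowski, *Encoding classical information into quantum resources*, IEEE Trans. Inf. Theory **68**, 4518 (2022).
15. A. Harcharras, S. Neuwirth, and K. Oleszkiewicz, *Lacunary matrices*, arXiv:math/0102211.

---

# Supplementary Materials

Section I lists the standard facts we use, and Sec. II proves Result 1. Sections III and IV develop the converse bounds. Section V applies them to prove Results 2–4.

## I. Information-theoretic conventions

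We write $\mathrm H[\cdot]$ for the Shannon or von Neumann entropy of a system, and $\mathrm H(M)=-\mathrm{Tr}\,M\log M$ for a positive semidefinite matrix. The norm $\|\cdot\|_2$ is Hilbert–Schmidt. Inverses are taken on the support, and $z_\pm=\max\{\pm z,0\}$.

We use Holevo's bound and the following facts [11]:

- Conditional entropy is concave in the state and subadditive in its first argument. It does not decrease when a channel acts on the conditioning system.
- A projective measurement whose outcome is not selected does not lower entropy.
- Every density matrix satisfies $\mathrm H(\rho)\ge-\log\mathrm{Tr}\rho^2$.

Gibbs' inequality states that, for a discrete variable $Z$ and positive summable weights $u$,

$$\mathrm H[Z]\le\log\sum_zu(z)+\mathbb E\log\frac1{u(Z)} . \tag{S1}$$

Finally, the sum of a fixed function over $n$ transitions of a stationary, finite, irreducible Markov chain has variance $O(n)$.

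## II. Work extracted by Recycling Generators

The construction uses three known ideas: keeping a record to make a computation reversible [12], Duda's encoding of a record as one integer [13], and storing classical information in phases [14].

### A. The generator

Let $\pi$ be the $\epsilon$-machine's stationary distribution, and extend its update rule $f$ to words. To each edge $e=(s,x)$ with $\Pr(x|s)>0$ assign

$$b_e=\Pr\big(S=s\,\big|\,X=x,\ S'=f(x,s)\big),\qquad n_e=\lfloor Lb_e\rfloor .$$

The stationary mean of $\log(1/b_e)$ is $\Sigma_\mu$. Take $L$ large enough that every $n_e\ge1$.

The $b_e$ of edges with a common symbol and destination sum to one. We can therefore give those edges disjoint integer intervals $[c_e,c_e+n_e)\subseteq[0,L)$. For an integer $\kappa\ge0$ define

$$\mathrm{push}_e(\kappa)=L\lfloor\kappa/n_e\rfloor+c_e+(\kappa\bmod n_e)\ \le\ \frac L{n_e}\kappa+L . \tag{S2}$$

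Given the symbol and the destination, the residue of $\mathrm{push}_e(\kappa)$ modulo $L$ identifies $e$. The full value then identifies $\kappa$.

Set $M=\lceil2^{L\Sigma_\mu}\rceil$. Let $L'$ be the least positive integer such that $L'h_\mu\ge L\Sigma_\mu$ and $\tau=L+L'$ is coprime to the period of the $\epsilon$-machine's state chain. Then $L'=L\Sigma_\mu/h_\mu+O(1)$. For each $s$ fix a function $y_s$ from words of length $L'$ to $\mathbb Z_M$, to be chosen below.

The new generator has two kinds of states.

- *Collection states* are triples $(t,s,\kappa)$ with $0\le t<L$. Such a state emits $x$ with probability $\Pr(x|s)$ and moves to $(t+1,f(x,s),\mathrm{push}_{(s,x)}(\kappa))$.
- *Release states* are tuples $(L,s,\kappa,u)$, where $u$ is a word shorter than $L'$. We identify $(L,s,\kappa)$ with the case of empty $u$. Such a state emits $x$ with probability $\Pr(x|f(u,s))$. It moves to $(L,s,\kappa,ux)$ if $|ux|<L'$, and to $(0,f(ux,s),0)$ otherwise.

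A transition that ends the cycle carries the phase $2\pi\kappa\,y_s(ux)/M$. All other phases are zero.

Keep only the states reachable from the states $(0,s,0)$. By Eq. (S2) there are $2^{O(L)}$ of them. The generator is predictive, and the choice of $\tau$ makes it irreducible. In its stationary distribution the position in the cycle is uniform, and at each position the underlying $\epsilon$-machine state has distribution $\pi$. It therefore generates the process exactly.

For completeness we verify that a unitary implementation exists. The right-hand side of Eq. (2) defines a continuous map on the compact convex set of Gram matrices of unit vectors. Vectors realizing any fixed point make $U$ an isometry. We use any such choice.

### B. Entropy balance over one cycle

Let $G_t$, $Q_t$, and $X_t$ be the generator state, quantum memory, and emitted symbol at position $t$ of the cycle. The stationary state of $XQ'$ is the average of the states of $X_tQ_{t+1}$. Concavity gives

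$$\tau w\ge\sum_{t=0}^{\tau-1}\mathrm H[X_t|Q_{t+1}] .$$

For $t<L$, the pairs $(G_t,X_t)$ and $(X_t,G_{t+1})$ determine each other. Since $Q_{t+1}$ can be prepared from $G_{t+1}$,

$$\mathrm H[X_t|Q_{t+1}]\ge\mathrm H[X_t|G_{t+1}]=h_\mu+\mathrm H[G_t]-\mathrm H[G_{t+1}] .$$

For $t\ge L$ we use only that $X_tQ_{t+1}$ comes from $Q_t$ by an isometry and a measurement. This gives

$$\mathrm H[X_t|Q_{t+1}]\ge\mathrm H[Q_t]-\mathrm H[Q_{t+1}] .$$

Both sums telescope. The memory states are pure, so $\mathrm H[Q_\tau]=\mathrm H[Q_0]\le\mathrm H[G_0]$ and $\mathrm H[G_L]-\mathrm H[Q_L]=\mathrm H[G_L|Q_L]$. Hence

$$\tau w\ge Lh_\mu-\mathrm H[G_L|Q_L] . \tag{S3}$$

### C. The phases hold the record

It remains to show that $\mathrm H[G_L|Q_L]=O(\sqrt L)$. Write $G_L=(L,S_L,\kappa)$. The chain rule gives

$$\mathrm H[G_L|Q_L]\le C_\mu+\mathrm H\big[\lfloor\kappa/M\rfloor\big]+\mathrm H[\kappa\bmod M\,|\,S_LQ_L] . \tag{S4}$$

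*The quotient.* Let $e_0,\dots,e_{L-1}$ be the edges taken during collection. Every factor $L/n_e$ is at least 1, so iterating Eq. (S2) gives $\kappa\le L^2\prod_t(L/n_{e_t})$. Since $\log(L/n_e)=\log(1/b_e)+O(1/L)$,

$$\log(1+\kappa)\le\sum_{t<L}\log(1/b_{e_t})+O(\log L) .$$

The sum has mean $L\Sigma_\mu\le\log M$ and variance $O(L)$. Therefore

$$\mathbb E\log(1+\kappa/M)\le1+\mathbb E\big(\log(1+\kappa)-\log M\big)_+=O(\sqrt L) .$$

Equation (S1), with $u(z)=(1+z)^{-2}$ on $z\ge0$, now shows that the second term of Eq. (S4) is $O(\sqrt L)$.

*The residue.* Fix $S_L=s$ and let $\omega=e^{2\pi i/M}$. Applying $U$ a total of $L'$ times is an isometry that sends $|\psi_{(L,s,\kappa)}\rangle$ to

$$\sum_{|u|=L'}\sqrt{\Pr(u|s)}\,\omega^{\kappa y_s(u)}\,|\psi_{(0,f(u,s),0)}\rangle|u\rangle=\sum_{y}\sqrt{q_s(y)}\,\omega^{\kappa y}|v_y\rangle .$$

Here $q_s$ is the distribution of $y_s(u)$. The vectors $|v_y\rangle$ are orthonormal and do not depend on $\kappa$.

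The conditional entropy of $\kappa\bmod M$ is concave in its distribution. It is also invariant under cyclic shifts of that distribution, because a shift acts unitarily on these vectors. It is therefore largest for the uniform distribution, where it equals $\log M-\mathrm H(q_s)$.

Now draw the values of $y_s$ independently and uniformly. For each $u$, the expectation of $q_s(y_s(u))$ is at most $\Pr(u|s)+1/M$. By Jensen's inequality, some choice of $y_s$ satisfies

$$\log M-\mathrm H(q_s)\le\sum_u\Pr(u|s)\log\big(1+M\Pr(u|s)\big) .$$

Make this choice for every $s$ and average over $\pi$. The third term of Eq. (S4) is then at most

$$1+\mathbb E\big(\log M+\log\Pr(u|S_L)\big)_+ .$$

The variable $-\log\Pr(u|S_L)$ is a sum over $L'$ stationary transitions. Its mean is $L'h_\mu\ge\log M-1$ and its variance is $O(L)$. So this term is also $O(\sqrt L)$.

Dividing Eq. (S3) by $\tau=L(1+\Sigma_\mu/h_\mu)+O(1)$ proves Result 1. ∎

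## III. From generators to block matrices

Let $V=(V_{xs})$ be a finite block matrix with $\|V\|_2=1$. Its block rows are indexed by $x$ and its block columns by $s$. The block-diagonal parts of $V^\dagger V$ and $VV^\dagger$ are $A=\bigoplus_sA_s$ and $B=\bigoplus_xB_x$, where

$$A_s=\sum_xV_{xs}^\dagger V_{xs},\qquad B_x=\sum_sV_{xs}V_{xs}^\dagger .$$

Define

$$E(V)=\mathrm H(V^\dagger V)=\mathrm H(VV^\dagger),\qquad\alpha(V)=\mathrm H(A)-E(V),\qquad\beta(V)=\mathrm H(B)-E(V) .$$

We call $V$ an *amplitude matrix* of a process if $\|V_{xs}\|_2^2=\Pr(S=s,X=x)$. The blocks may have any size.

**Lemma 1.** *Suppose the $\epsilon$-machine's next state is a function $f(x)$ of the emitted symbol alone. Then every predictive quantum generator of the process has an amplitude matrix $V$ with $E(V)=C_q$ and*

$$w\le\beta(V),\qquad w\le w_\mu+\alpha(V) . \tag{S5}$$

*If the generator writes $N$ copies side by side, there are amplitude matrices $V^1,\dots,V^N$ of the single process such that its total work satisfies $w\le\sum_i\beta(V^i)$ and $w\le Nw_\mu+\sum_i\alpha(V^i)$.*

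*Proof.* Let $\rho$ be the stationary memory state and put $\mathcal T_x(\cdot)=\langle x|\mathcal T(\cdot)|x\rangle$. Let $\Pi_x=\mathcal T_x^\dagger(1)$ be the associated POVM. Define

$$\rho_s=\sum_{x:f(x)=s}\mathcal T_x(\rho),\qquad V_{xs}=\Pi_x^{1/2}\rho_s^{1/2} .$$

Then $\|V_{xs}\|_2^2=\mathrm{Tr}\,\Pi_x\rho_s$ is the probability that one symbol leads to $s$ and the next symbol is $x$. So $V$ is an amplitude matrix.

By stationarity $\sum_s\rho_s=\rho$. Thus $VV^\dagger$ has blocks $\Pi_x^{1/2}\rho\,\Pi_{x'}^{1/2}$ and is an isometric image of $\rho$. This gives $E(V)=\mathrm H[Q]$.

Next, $A_s=\rho_s$, so $\alpha(V)=\mathrm H[S'|Q']$ with $S'=f(X)$. The second inequality in Eq. (S5) follows from

$$w=\mathrm H[S'|Q']+\mathrm H[X|S'Q']\le\alpha(V)+\mathrm H[X|S'] .$$

For the first, dilate $\mathcal T_x$ to an operator $K_x$ from the memory to the memory and an environment, with $K_x^\dagger K_x=\Pi_x$. By Eq. (1), each nonzero $K_x|\psi_g\rangle$ has a pure memory marginal, so it is a product vector. Hence $K_x\rho K_x^\dagger$ is a mixture of pure product states. By concavity of conditional entropy, its entropy is at least that of its marginal $\mathcal T_x(\rho)$. It also has the same nonzero spectrum as $B_x=\Pi_x^{1/2}\rho\,\Pi_x^{1/2}$. Summing over $x$ gives $\mathrm H[XQ']\le\mathrm H(B)$, which is $w\le\beta(V)$.

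For $N$ copies, build $V$ in the same way from tuples of symbols and states. Regard $V$ as a pure state on its row space $\mathsf R$ and column space $\mathsf C$. Measuring the block label on one side gives

$$\alpha(V)=\mathrm H[S^1\cdots S^N|\mathsf R],\qquad\beta(V)=\mathrm H[X^1\cdots X^N|\mathsf C] .$$

Let $V^i$ be the same matrix, divided into blocks by the $i$th coordinates only. It is an amplitude matrix of the single process, with $\alpha(V^i)=\mathrm H[S^i|\mathsf R]$ and $\beta(V^i)=\mathrm H[X^i|\mathsf C]$. Subadditivity, applied to $\alpha$, $\beta$, and $\mathrm H[X|S']$, completes the proof. ∎

## IV. An entropy inequality for patterns without four-cycles

By Lemma 1, a large work advantage needs $\alpha$ and $\beta$ to be large together. The next lemma limits this when the pattern of nonzero blocks has no four-cycle.

**Lemma 2.** *Let $\|V\|_2=1$. Suppose that each block column of $V$ has at most $d$ nonzero blocks, that each block row has at most $r\le d$, and that any two block columns are both nonzero in at most one block row. Then for some $\lambda\in[0,1]$,*

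$$\alpha(V)\le\lambda\log r+\eta,\qquad\beta(V)\le(1-\lambda)\log d+\eta ,$$

*where $\eta=2\log(5+\log d)+8$.*

*Proof. Step 1: a fourth-moment bound.* This step is the familiar estimate for lacunary matrices [15]. Let $Y$ have nonzero blocks only where $V$ does. Expand

$$\mathrm{Tr}(Y^\dagger Y)^2=\sum_{s,s',x,x'}\mathrm{Tr}\big(Y_{xs}^\dagger Y_{xs'}Y_{x's'}^\dagger Y_{x's}\big) .$$

A term vanishes unless $s=s'$ or $x=x'$, and the terms satisfying both equalities are nonnegative. Writing $A(Y)$ and $B(Y)$ for the block-diagonal matrices built from $Y$, we obtain

$$\mathrm{Tr}(Y^\dagger Y)^2\le\mathrm{Tr}A(Y)^2+\mathrm{Tr}B(Y)^2 . \tag{S6}$$

*Step 2: spectral slices.* For integers $j,k\ge0$, let $P_j$ project onto the eigenvalues of $A$ in $(2^{-j-1},2^{-j}]$, and define $R_k$ from $B$ in the same way. These projectors are block diagonal. Hence $Y^{jk}=R_kVP_j$ has nonzero blocks only where $V$ does, and $V=\sum_{j,k}Y^{jk}$.

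Let $(J,K)$ have the distribution $m_{jk}=\|Y^{jk}\|_2^2$. Its marginals are $m_j=\mathrm{Tr}AP_j$ and $\mathrm{Tr}BR_k$, so

$$\mathrm H(A)\le\mathbb EJ+1,\qquad\mathrm H(B)\le\mathbb EK+1 . \tag{S7}$$

We also have $A(Y^{jk})\le2^{-j}$ and $B(Y^{jk})\le2^{-k}$, and both matrices have trace $m_{jk}$. For $m_{jk}>0$, Eq. (S6) then gives

$$E\big(Y^{jk}/\sqrt{m_{jk}}\big)\ge-\log\frac{2^{-j}+2^{-k}}{m_{jk}}\ge\min\{j,k\}-1+\log m_{jk} . \tag{S8}$$

*Step 3: recombining the slices.* Apply Holevo's bound to the ensemble $VV^\dagger=\sum_jVP_jV^\dagger$ and the measurement $\{R_k\}$. It gives

$$E(V)\ge\mathrm I[J:K]+\sum_jm_j\,E\big(VP_j/\sqrt{m_j}\big) .$$

Since $P_jV^\dagger VP_j=\sum_k(Y^{jk})^\dagger Y^{jk}$, concavity of entropy bounds the last sum below by the average of the left side of Eq. (S8). Thus

$$E(V)\ge\mathbb E\min\{J,K\}-1-\mathrm H[J|K]-\mathrm H[K|J] .$$

Put $Z=J-K$. Each of the two conditional entropies is at most $\mathrm H[Z]$. Together with Eq. (S7), this yields

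$$\alpha(V)\le\mathbb EZ_++2+2\mathrm H[Z],\qquad\beta(V)\le\mathbb EZ_-+2+2\mathrm H[Z] . \tag{S9}$$

Only the difference $J-K$ appears, which is why the size of the memory drops out.

*Step 4: the size of $Z$.* By construction, $\sum_j2^jP_j\le A^{-1}$ and $\sum_k2^{-k}R_k\le2B$. Also, $V_{xs}^\dagger V_{xs}\le A_s$ implies $V_{xs}A_s^{-1}V_{xs}^\dagger\le1$. Therefore

$$\mathbb E\,2^Z\le2\sum_{x,s}\mathrm{Tr}\big(B_xV_{xs}A_s^{-1}V_{xs}^\dagger\big)\le2r\sum_x\mathrm{Tr}B_x=2r .$$

The same argument applied to $V^\dagger$ gives $\mathbb E\,2^{-Z}\le2d$.

Let $\lambda=\Pr(Z>0)$. Apply Jensen's inequality conditionally on $Z>0$ and on $Z\le0$. Since $\lambda\log(2/\lambda)\le2$ on $[0,1]$, we get

$$\mathbb EZ_+\le\lambda\log r+2,\qquad\mathbb EZ_-\le(1-\lambda)\log d+2 .$$

Finally, use Eq. (S1) with $u(z)=\min\{1,4d\,2^{-|z|}\}$. These weights sum to at most $2\log d+9$. Moreover $\mathbb E[1/u(Z)]\le1+\mathbb E\,2^{|Z|}/(4d)\le2$. Hence $\mathrm H[Z]\le\log(5+\log d)+2$. Substituting these bounds into Eq. (S9) proves the lemma. ∎

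## V. Example generators

### A. Line Generators

We first check the stated properties. The next state is a function of the symbol, and distinct states have distinct emission distributions. Each point lies on exactly $r$ of the $rd$ lines, one for each slope. Exactly $d/r$ points lead to each line. The uniform distribution on states is therefore stationary.

For irreducibility, follow the pair $(a,b)$ from one visit to $i=0$ to the next. Choosing $t=0$ leads from $(a,b)$ to $(0,b)$. Choosing $t=a'$ leads from $(0,b)$ to any $(a',b)$. When $a'\neq0$, the next step can reach any second coordinate. Combining these moves connects all pairs.

The generator is thus an $\epsilon$-machine, with

$$h_\mu=\frac{\log d}{\ell},\qquad w_\mu=\frac{\log(d/r)}{\ell},\qquad\Sigma_\mu=\frac{\log r}{\ell} .$$

Any amplitude matrix is a direct sum. One summand, of squared norm $1/\ell$, has the incidence pattern of points and lines. Every other summand is a single block and contributes nothing to $\alpha$ or $\beta$. Two lines share at most one point, so Lemma 2 applies to the first summand after normalization. It gives

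$$\alpha\le\lambda\Sigma_\mu+\eta/\ell,\qquad\beta\le(1-\lambda)h_\mu+\eta/\ell .$$

Eliminating $\lambda$, we find that every amplitude matrix satisfies

$$h_\mu\alpha+\Sigma_\mu\beta\le h_\mu\Sigma_\mu+(h_\mu+\Sigma_\mu)\,\eta/\ell . \tag{S10}$$

By Lemma 1 and $w_\mu=h_\mu-\Sigma_\mu$,

$$(h_\mu+\Sigma_\mu)\,w\le h_\mu(w_\mu+\alpha)+\Sigma_\mu\beta\le h_\mu^2+(h_\mu+\Sigma_\mu)\,\eta/\ell .$$

This is Eq. (6). For $N$ copies, sum Eq. (S10) over $V^1,\dots,V^N$. Result 2 follows. ∎

### B. Golden Mean Generator

Label each $\epsilon$-machine state by the last symbol emitted. Then $\pi(1)=1/(2-p)$, and the word 11 has probability $\delta=p/(2-p)$. Also $w_\mu=0$ and $h_\mu\ge\delta\log(1/p)$. The lower bound in Eq. (7) is Result 1.

*Arbitrary predictive quantum generators.* The additive error in Lemma 2 is too large here, so we estimate $\alpha+\beta$ directly. Let $V$ be an amplitude matrix. Then $V_{00}=0$. Write $D=V_{11}$ and $F=V_{10}$, so that

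$$\|D\|_2^2=\delta,\qquad A_0=F^\dagger F,\qquad A_1\ge D^\dagger D,\qquad B_1=DD^\dagger+FF^\dagger .$$

The matrices $A$ and $V^\dagger V$ have equal size and trace. Integrating eigenvalue by eigenvalue and then taking a Schur complement gives

$$\alpha\ln2=\int_0^\infty\ln\frac{\det(t+A)}{\det(t+V^\dagger V)}\,dt=-\int_0^\infty\ln\det(1-Y_t)\,dt ,$$

where

$$Y_t=(t+A_1)^{-1/2}D^\dagger\,\frac{FF^\dagger}{t+FF^\dagger}\,D\,(t+A_1)^{-1/2} .$$

Split $-\ln(1-y)=y+\gamma(y)$. The function $\gamma$ is increasing on $[0,1)$ and vanishes at 0.

For the part containing $\gamma$, note that $Y_t\le(t+A_1)^{-1/2}D^\dagger D(t+A_1)^{-1/2}$. The right side has the same nonzero spectrum as $D(t+A_1)^{-1}D^\dagger$, which is at most $D(t+D^\dagger D)^{-1}D^\dagger$. The ordered eigenvalues of $Y_t$ are thus bounded by the numbers $\nu/(t+\nu)$, where $\nu$ runs over the eigenvalues of $D^\dagger D$. Now

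$$\int_0^\infty\gamma\Big(\frac\nu{t+\nu}\Big)dt=\Big[t\ln(1+\nu/t)\Big]_0^\infty=\nu ,$$

so this part contributes at most $\delta$.

For the linear part, operator monotonicity of $y\mapsto y/(t+y)$ lets us replace $FF^\dagger$ by $B_1$. Let $D_{ij}$ be the entries of $D$ in eigenbases of $B_1$ and $A_1$, with eigenvalues $b_i$ and $a_j$. Whenever $D_{ij}\ne0$ both eigenvalues are positive, and we set $z_{ij}=\ln(b_i/a_j)$. Then

$$\alpha\ln2\le\delta+\sum_{i,j}|D_{ij}|^2\int_0^\infty\frac{b_i\,dt}{(t+b_i)(t+a_j)}=\delta+\sum_{i,j}|D_{ij}|^2\frac{z_{ij}}{1-e^{-z_{ij}}} ,$$

with the fraction read as 1 when $z_{ij}=0$.

Applying the argument to $V^\dagger$ bounds $\beta\ln2$ by the same expression with $z_{ij}$ replaced by $-z_{ij}$. The two fractions add to $z\coth(z/2)\le|z|+2$. Hence

$$(\alpha+\beta)\ln2\le4\delta+\sum_{i,j}|D_{ij}|^2|z_{ij}| . \tag{S11}$$

To bound the sum, observe that

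$$\sum_{i,j}|D_{ij}|^2e^{z_{ij}}=\mathrm{Tr}\big(B_1DA_1^{-1}D^\dagger\big)\le\mathrm{Tr}B_1=\delta/p .$$

Likewise $\sum_{i,j}|D_{ij}|^2e^{-z_{ij}}\le\mathrm{Tr}A_1=\delta/p$. Under the probability weights $|D_{ij}|^2/\delta$, the mean of $e^{|z_{ij}|}$ is therefore at most $2/p$. By Jensen's inequality, the sum in Eq. (S11) is at most $\delta\ln(2/p)$.

Lemma 1 now gives

$$w\le\frac{\alpha+\beta}2\le\frac\delta2\Big(\log\frac1p+1+\frac4{\ln2}\Big)\le h_\mu\Big(\frac12+\frac4{\log(1/p)}\Big) .$$

*Implementations of the $\epsilon$-machine.* The Cauchy–Schwarz inequality for the output POVM gives

$$|\langle\psi_0|\psi_1\rangle|\le\sum_x\sqrt{\Pr(x|0)\Pr(x|1)}=\sqrt p .$$

The stationary qubit state therefore has $\det\rho\ge\pi(0)\pi(1)(1-p)=(1-p)^2/(2-p)^2$. Every qubit state satisfies $\mathrm H(\rho)\ge4\det\rho$. Using Eq. (8) and $C_\mu\le1$,

$$w\le1-4\det\rho\le\frac{p(4-3p)}{(2-p)^2}\le2\delta\le\frac{2h_\mu}{\log(1/p)} .$$

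This proves Result 3. ∎

### C. Two-Step Recycling Generator

Take the Line Generator with $r=d$ and $\ell=1$. Its states and symbols are both uniform on $\mathbb F^2$, and the next state is the emitted symbol.

For any amplitude matrix, $\mathrm{Tr}A^2\le\sum_s(\mathrm{Tr}A_s)^2=d^{-2}$, and the same holds for $B$. Lemma 1 and Eq. (S6) then give $C_q\ge-\log(2/d^2)=C_\mu-1$ for every predictive quantum generator. By Eq. (8), implementations of the $\epsilon$-machine have $w\le1$.

Now define a generator with states $(a,b)$ and $(a,b,\kappa)$, where $a,b,\kappa\in\mathbb F$. Both kinds emit $(t,at+b)$ with $t$ uniform. State $(a,b)$ moves to $(t,at+b,a)$, recording its slope. State $(a,b,\kappa)$ moves to $(t,at+b)$. The original chain has a self-loop at $(0,0)$, so it is aperiodic and the new generator is irreducible. Its stationary distribution gives each kind of state weight $1/2$ and is uniform within each kind.

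Let $\kappa\cdot t$ be the dot product in a fixed $\mathbb F_2$-basis of $\mathbb F$. In $\mathbb C^2\otimes\mathbb C^{d^2}$ set

$$|\psi_{(a,b)}\rangle=|0\rangle|a,b\rangle,\qquad|\psi_{(a,b,\kappa)}\rangle=\frac1{\sqrt d}\,|1\rangle\sum_t(-1)^{\kappa\cdot t}|t,at+b\rangle ,$$

and define

$$U|0\rangle|a,b\rangle=\frac1{\sqrt d}\sum_t|\psi_{(t,at+b,a)}\rangle\,|t,at+b\rangle,\qquad U|1\rangle|x\rangle=|\psi_x\rangle|x\rangle .$$

Distinct lines through a point have distinct slopes, and for fixed $(a,b)$ the vectors $|\psi_{(a,b,\kappa)}\rangle$ are orthonormal in $\kappa$. So $U$ is an isometry. It has the form of Eq. (2), with phases $0$ and $\pi$.

Averaging $\psi_{(a,b,\kappa)}$ over $\kappa$ gives the uniform mixture of the points on the line $(a,b)$. The stationary memory is therefore maximally mixed, and $C_q=1+2\log d$.

After a step from $(a,b)$, the system $XQ'$ is uniform over $d^3$ orthogonal states. After a step from $(a,b,\kappa)$, it is uniform over $d^2$ orthogonal states. The first qubit distinguishes the two cases, so $\mathrm H[XQ']=1+\tfrac52\log d$. Equation (3) gives $w=\tfrac12\log d$, which proves Result 4. ∎
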